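\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bB}{\mathbb B}
\newcommand{\bS}{\mathbb S}
\newcommand{\bV}{\mathbb V}
\newcommand{\bL}{\mathbb L}
\newcommand{\fK}{\mathfrak K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\W}{\mathsf W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sY}{\mathsf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\lin}{{\rm lin}}
\newcommand{\fker}{f^{\rm ker}}
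\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Lifetime of the Kernel Regime and\\ Universality of the Neural Tangent Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural tangent hierarchy (NTH) of Huang and Yau describes the training of a deep network of width $m$ by a sequence of kernels, the first of which is the neural tangent kernel (NTK). It was introduced to account for what networks learn beyond kernel regression. Under gradient flow on a fixed data set, however, the effect of the higher kernels vanishes as $m\to\infty$. This leaves open which functions they are able to produce.

We study this question for stochastic gradient descent with noisy labels and a prescribed order of the examples, and find a sharp transition at training time $m^{1\pm o(1)}$. Before this time, under every order, the network is the NTK interpolant of its own training outputs. After it, the hierarchy is a universal approximator. Take $d+1$ inputs in $\R^d$, of which $d$ are nearly zero and one is orthogonal to the test domain, and give each the labels $\pm\delta$. By reordering these examples alone, a network with any fixed number $H\geq2$ of hidden layers can be made to learn any continuous function, uniformly on the test domain. The step size tends to zero, every preactivation moves by $o(1)$, and the NTK stays within $o(1)$ of its limit throughout. The main new ingredient is that commutators of gradients of a deep random network approximate rotations of its input space. In this way one training example can stand in for all others.
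\end{abstract}

\section{Introduction}

A very wide neural network, trained for a bounded time, is a kernel method. With $n$ training inputs, the change of the network function lies in a fixed $n$-dimensional space, whatever the labels are and in whatever order they are shown. Networks of finite width obey no such constraint, and they can outperform their kernels \cite{arora}. Huang and Yau \cite{HY} derived an exact hierarchy of equations for the difference. \emph{Which functions can this hierarchy produce that the kernel cannot, and how long does it need to produce them?}

We use the fully-connected network of \cite{HY}, with input $x\in\R^d$ and $H$ hidden layers of width $m$:
\begin{equation}
h^1(x)=W^{(1)}x,\qquad h^\ell(x)=\W_\ell\,\sigma(h^{\ell-1}(x)),\qquad f(x,\theta)=\frac{a^\top\sigma(h^H(x))}{\sqrt m},
\end{equation}
where $\W_\ell=W^{(\ell)}/\sqrt m$ for $2\leq\ell\leq H$. The parameters are $\theta=(W^{(1)},\dots,W^{(H)},a)$. At initialization their entries are independent, with $W^{(\ell)}_{ij}\sim\mathcal N(0,\sigma_w^2)$, $a_i\sim\mathcal N(0,\sigma_a^2)$ and $\sigma_w,\sigma_a>0$.

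The training inputs are $x_1,\dots,x_n$. A \emph{schedule} is a sequence of indices and labels $(\beta_k,\hat y_k)_{0\leq k<N}$. All layers are trained on the quadratic loss, one example at a time:
\begin{equation}\label{e:sgd}
\theta_{k+1}=\theta_k+u_k\nabla_\theta f(x_{\beta_k},\theta_k),\qquad u_k=-\eta\,\big(f(x_{\beta_k},\theta_k)-\hat y_k\big).
\end{equation}
The \emph{training time} is $\eta N$. We write $f_k=(f(x_\beta,\theta_k))_{\beta\leq n}$ for the training outputs.

\subsection{Neural Tangent Hierarchy}

Put $\nu=m^{-1/2}$ and $F_x=\nu f(x,\cdot)$. We regard the vector field $V_x=m\nabla_\theta F_x$ as a differential operator on functions of $\theta$, and abbreviate $V_\beta=V_{x_\beta}$, $F_\beta=F_{x_\beta}$. The NTK \cite{jacot} is
\[
K(x,z;\theta)=\nabla_\theta f(x,\theta)\cdot\nabla_\theta f(z,\theta)=V_xF_z,
\]
and the kernels of the NTH are
\begin{equation}
K^{(r)}(z,x_{\beta_1},\dots,x_{\beta_{r-1}})=\nu^{r-2}\,V_{\beta_{r-1}}\cdots V_{\beta_1}F_z,\qquad r\geq2.
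\end{equation}
Along gradient flow each kernel is driven by the next one. At initialization $\nu^{2-r}K^{(r)}$ has a deterministic limit $\fK^{(r)}$, which is zero for odd $r$.

Write $\fK=\fK^{(2)}$. Let $K_X(\theta)$ and $\fK_X$ be the $n\times n$ matrices of $K$ and $\fK$ on the training inputs. The kernel interpolant of $v\in\R^n$ is
\[
\cI[v](z)=\sum_{\alpha,\beta}\fK(z,x_\alpha)(\fK_X^{-1})_{\alpha\beta}v_\beta .
\]
For a function $\psi$, we let $\cI[\psi]$ be the interpolant of its values at the training inputs. Kernel regression with labels $y\in\R^n$ returns $\fker=f(\cdot,\theta_0)+\cI[y-f_0]$.

\subsection{Contribution}

The factor $\nu^{r-2}$ suggests that the higher kernels can only give small corrections. We show that they can determine the whole learned function.

\begin{itemize}
\item Up to time $m^{1-\kappa}$, for any $\kappa>0$, no schedule with bounded labels takes the network out of the kernel regime. This holds in discrete time, also for constant step sizes and for schedules that depend on the weights. The a priori estimates of \cite{HY} concern gradient flow and stop before time $\sqrt m$.
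\item From time $m^{1+\kappa}$ on, kernels from arbitrarily high levels of the NTH can be given coefficients of order one by reordering the examples. The order does not depend on the initialization, and the NTK remains asymptotically constant. So a constant NTK does not imply kernel regression, even for vanishing step sizes.
\item With $d+1$ auxiliary inputs, these kernels approximate every continuous function. The approximation is uniform on the test domain, and the number of inputs does not grow with the accuracy or with the complexity of the function.
\end{itemize}

\subsection{Notations}

The depth, the dimension, the training set and the activation are fixed as $m\to\infty$. We write $A\lesssim B$ or $A=O(B)$ for $|A|\leq CB$, where $C$ does not depend on $m$, $\eta$, $N$ or the schedule. We always assume $N\leq m^{C_0}$ for a fixed $C_0$. An event holds with high probability if its probability tends to one. For $u,v\in\R^m$ we put $\langle u,v\rangle=u^\top v/m$, and $u\odot v$ is the entrywise product. For matrices $\|\cdot\|$ is the operator norm. A bar, as in $\overline{V_xF_z}=\fK(x,z)$, denotes the limit at initialization. We write $\ad_YZ=[Y,Z]=YZ-ZY$.

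Let $\bB$ be a fixed ball that contains the unit ball and the training inputs. We call training \emph{lazy} if, uniformly in $k\leq N$, $\ell\leq H$ and $x,z\in\bB$,
\begin{equation}\label{e:lazy}
|K(x,z;\theta_k)-\fK(x,z)|+\|h^\ell(z;\theta_k)-h^\ell(z;\theta_0)\|_\infty=o(1).
\end{equation}

\subsection{Related Work}

For full-batch training, the linearization of a wide network is accurate for all time because the residual decays exponentially \cite{lee,lazy}. Finite-width corrections were derived in \cite{HY,dyer}, and for residual networks in \cite{resnet}. With noisy labels the residuals of single examples do not decay. In random order they cause a slow drift along the set of minimizers \cite{blanc,LWA}. Our constructions use step sizes so small that this drift is negligible.

Experiments show that the order of the data can be used to disrupt training or to plant backdoors \cite{shumailov}, and to help generalization \cite{ledoux}. Cyclic perturbations can also write memories into a trained network \cite{cyclic}. The backdoors of \cite{shumailov} rest on finding a natural batch whose gradient matches a desired one, which calls for a rich data set. In our setting the available gradients span only $n$ dimensions. The first Lie bracket of gradients has been used to compute the leading effect of the order \cite{dherin,rukhovich,sweeney}, and the Lie algebra they generate has been used to classify conservation laws \cite{marcotte}. These works give neither a universal approximation theorem nor a time scale in terms of the width.

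We borrow several tools. The expansion in Section \ref{s:outline} is a discrete form of the Chen--Fliess series \cite{fliess}. Moving along brackets by means of small loops is classical in geometric control \cite{liu,montgomery}. The device that closes the a priori estimates is from \cite{HY}, and limits at initialization come from \cite{yang}. A basis of words for deep linear networks, similar to the one in Appendix \ref{s:rot}, appears in \cite{CCFF}.

\section{Main results}

\begin{assumption}\label{a:smooth}
The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded.
\end{assumption}

\begin{theorem}\label{t:short}
Suppose Assumption \ref{a:smooth} holds and $\fK_X$ is positive definite. Fix $\kappa,B>0$. Let $\eta\max_\beta\fK(x_\beta,x_\beta)\leq1$ and $\eta N\leq m^{1-\kappa}$. Then with high probability, simultaneously for all schedules with $|\hat y_k|\leq B$, training is lazy and
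\begin{equation}\label{e:short}
\max_{k\leq N}\sup_{z\in\bB}\big|f(z,\theta_k)-f(z,\theta_0)-\cI[f_k-f_0](z)\big|=o(1).
\end{equation}
\end{theorem}

Thus two schedules that end with the same training outputs end with the same function, up to $o(1)$.

For longer times we allow much less freedom in the schedule. Fix $y\in\R^n$ and a noise level $\delta>0$, which may be arbitrarily small. The data set consists of the $2n$ examples $(x_\beta,y_\beta\pm\delta)$. An \emph{ordering} is a schedule that uses each example exactly $N/(2n)$ times. We assume that $2n$ divides $N$ and that, for some fixed $\kappa>0$,
\begin{equation}\label{e:long}
\eta N\geq m^{1+\kappa},\qquad \eta^2N\leq m^{1-\kappa}.
\end{equation}
For instance, one can take $\eta=m^{-4\kappa}$ and $N$ of order $m^{1+6\kappa}$.

Let $\cH$ be the linear span of the functions
\begin{equation}\label{e:H}
z\mapsto\overline{(\ad_{A_1}\cdots\ad_{A_j}V_\beta)F_z},\qquad j\geq0,\quad \beta\leq n,\quad A_i\in\{[V_\alpha,V_{\alpha'}]:\alpha,\alpha'\leq n\}.
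\end{equation}
Each of them is a signed sum of sections of $\fK^{(2j+2)}$. Those with $j=0$ span the space used by kernel regression.

\begin{theorem}\label{t:long}
Suppose Assumption \ref{a:smooth} and \eqref{e:long} hold, and $\fK_X$ is positive definite. For every $\psi\in\cH$ there is a deterministic ordering such that, with high probability, training is lazy and
\begin{equation}
\sup_{z\in\bB}\big|f(z,\theta_N)-\fker(z)-(\psi-\cI[\psi])(z)\big|=o(1).
\end{equation}
In particular $f_N=y+o(1)$. For $\psi=0$ one can cycle through the inputs and alternate the two labels of each.
\end{theorem}

All these orderings asymptotically minimize the training loss. To see how much the learned functions differ, we have to know how large $\cH$ is.

\begin{assumption}\label{a:zero}
We have $H\geq2$ and $d\geq3$. The activation is not linear, $\sigma(0)=0$ and $\sigma'(0)\neq0$.
\end{assumption}

Both assumptions on $\sigma$ hold for tanh, erf, GELU and SiLU. They hold for sigmoid and softplus after $\sigma(0)$ is subtracted.

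Let $\bS$ be the unit sphere of the hyperplane $e_d^\perp$. The test domain is a compact set $\cZ\subset\bS$ without antipodal pairs. An example is the set of all normalized images with $d-1$ nonnegative pixels. The training inputs are $n_0\geq0$ arbitrary distinct points of $\cZ$, together with $d+1$ auxiliary inputs:
\begin{equation}\label{e:data}
x_1,\dots,x_{n_0}\in\cZ,\qquad e_d,\qquad \lambda e_1,\dots,\lambda e_d .
\end{equation}
The mean labels $y_1,\dots,y_{n_0}$ are arbitrary, and the auxiliary inputs have mean label zero. Our main theorem is the following.

\begin{theorem}\label{t:universal}
Suppose Assumptions \ref{a:smooth}, \ref{a:zero} and \eqref{e:long} hold. Let $g:\cZ\to\R$ be continuous with $g(x_\beta)=0$ for $\beta\leq n_0$, and let $\varepsilon>0$. For every sufficiently small fixed $\lambda>0$ there is a deterministic ordering of the data set \eqref{e:data} such that, with high probability, training is lazy, $f_N=y+o(1)$, and
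\begin{equation}
\sup_{z\in\cZ}\big|f(z,\theta_N)-\fker(z)-g(z)\big|\leq\varepsilon .
\end{equation}
\end{theorem}

So the gap between the network and kernel regression can be any function that vanishes on the data. The data set depends on $g$ and $\varepsilon$ only through an upper bound on $\lambda$. Since $C(\cZ)$ is separable, a diagonal argument gives a single sequence $\lambda_m\to0$ for which every $g$ is reached with error $o(1)$.

The predictor $\fker$ contains the random initial function. An ordering that depends on this function can cancel it.

\begin{corollary}\label{c:target}
Under the assumptions of Theorem \ref{t:universal}, let $f_*:\cZ\to\R$ be continuous with $f_*(x_\beta)=y_\beta$ for $\beta\leq n_0$, and let $\varepsilon>0$. For every sufficiently small fixed $\lambda$ and all large $m$, with probability at least $1-\varepsilon$ there is an ordering for which training is lazy and $\sup_{\cZ}|f(\cdot,\theta_N)-f_*|\leq\varepsilon$.
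\end{corollary}

For $n_0=0$ there is no condition on $f_*$: every continuous function is learned from $d+1$ inputs whose labels are pure noise. The auxiliary inputs are not needed for the transition itself.

\begin{corollary}\label{c:generic}
Suppose Assumptions \ref{a:smooth} and \ref{a:zero} hold, $d\geq6$ and $n\geq4$. For almost every $(x_1,\dots,x_n)$, the matrix $\fK_X$ is positive definite and $\dim\cH=\infty$. Hence, for almost every training set, Theorem \ref{t:short} fails if $m^{1-\kappa}$ is replaced by $m^{1+\kappa}$, for any $\kappa>0$.
\end{corollary}

\section{Technique overview}\label{s:outline}

\textbf{Expressions.} A \emph{monomial} is a formula, viewed as a rooted tree, with values in $\R^m$. Its leaves are $\one$, $a$ or $W^{(1)}x$ with $x\in\bB$. An internal node is one of the following:
\begin{itemize}
\item the product $\odot$ of two monomials;
\item multiplication by $\W_\ell$, $\W_\ell^\top$ or $\mathsf P=\one\one^\top/m$;
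\item a derivative $\sigma^{(j)}$, $j\geq0$, applied to a preactivation $h^\ell(x)$.
\end{itemize}
The \emph{size} is the number of nodes. An \emph{expression} is a finite linear combination of monomials, with coefficients that are polynomial in the inputs and independent of $m$. A \emph{scalar} is an expression $\mathsf Pv$, identified with the number $\langle\one,v\rangle$. The scalars form a ring. An expression is \emph{even} or \emph{odd} according to its sign under $a\mapsto-a$. Thus $F_z=\langle a,\sigma(h^H(z))\rangle$ is odd and $K$ is even.

With $b^H(x)=\sigma'(h^H(x))\odot a$ and $b^\ell(x)=\sigma'(h^\ell(x))\odot\W_{\ell+1}^\top b^{\ell+1}(x)$, we have
\begin{equation}\label{e:V}
V_xa=\sigma(h^H(x)),\qquad V_xW^{(1)}=b^1(x)x^\top,\qquad V_x\W_\ell=\tfrac1m\,b^\ell(x)\,\sigma(h^{\ell-1}(x))^\top .
\end{equation}
Hence $V_x$ maps expressions to expressions, reverses parity, and increases size by at most a constant. An \emph{extended} expression may also contain entries of $K_X^{-1}$ as factors, each counted as one node. Since $V_xK_X^{-1}=-K_X^{-1}(V_xK_X)K_X^{-1}$, the same statements hold for extended expressions.

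\textbf{The hierarchy in discrete time.} We use the training outputs as coordinates. Let $V_\beta^{[j]}\Phi(\theta)$ be the coefficient of $t^j$ in the Taylor series of $\Phi(\theta+tV_\beta(\theta))$, and define
\begin{equation}
E_\alpha=\sum_\beta(K_X^{-1})_{\alpha\beta}V_\beta,\qquad D_{\beta,j}=V_\beta^{[j]}-\sum_\alpha(V_\beta^{[j]}F_\alpha)E_\alpha .
\end{equation}
Then $E_\alpha F_\beta=\delta_{\alpha\beta}$ and $D_{\beta,1}=0$. A step of \eqref{e:sgd} is $\theta\mapsto\theta+\nu u_kV_{\beta_k}(\theta)$. Taylor expansion of $\Phi$ and of the $F_\alpha$ gives formally $\Phi(\theta_{k+1})=(T_k\Phi)(\theta_k)$, where
\begin{equation}\label{e:T}
T_k=1+\nu(f_{k+1}-f_k)\cdot E+\sum_{j\geq2}(\nu u_k)^jD_{\beta_k,j}.
\end{equation}
Give $E_\alpha$ weight one and $D_{\beta,j}$ weight $j$. We regard $T_k$ as an element of the free associative algebra on these symbols, modulo words of weight larger than a fixed $J$, and put $S_k=T_0\cdots T_{k-1}$. For an element $S$ of this algebra, $S^{(j)}$ is its part of weight $j$, $S^{\rm odd}$ is the sum of its parts of odd weight, and $|S|$ is the $\ell^1$ norm of its coefficients. When $S$ acts on an expression, its coefficients are treated as constants. A word of weight $j$ multiplies parity by $(-1)^j$.

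In Appendix \ref{s:prior} we show that $\Phi(\theta_k)\approx(S_k\Phi)(\theta_0)$ as long as $S_k$ stays close to $1$, even when the path is much longer than $\sqrt m$. Odd scalars are small at initialization, so the change of $f(z,\cdot)$ is essentially $\nu^{-1}S_k^{\rm odd}F_z$. The part of weight one telescopes and gives kernel regression. The part of weight three grows at most like $\nu^3\eta k$. This is the origin of the time scale $m$.

\textbf{Loops.} By choosing which of the two labels to show, we make $f_k$ follow a small loop around $y$. One loop multiplies $S_k$ by approximately $\exp(\nu^2\mathsf a+\nu^3\mathsf b)$, where $\mathsf a$ and $\mathsf b$ are combinations of single and double brackets of the $E_\alpha$. Conjugating the second kind of term by the first produces all the brackets in \eqref{e:H}.

\textbf{Rotations.} The gradient at the input $\lambda e_i$ is nearly a multiple of the gradient $L_{e_i}$ of the deep \emph{linear} network. With one hidden layer, $[L_{e_i},L_{e_j}]$ is exactly the infinitesimal rotation $W^{(1)}\mapsto W^{(1)}\Omega$, where $\Omega=e_ie_j^\top-e_je_i^\top$. Conjugation by a rotation turns the gradient at $e_d$ into the gradient at another unit vector, which need not be a training input.

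In a deep network the commutator moves all layers and is not a rotation. We show that, at infinite width, it acts on the vectors that are linear in $W^{(1)}$ as $\cM\otimes\Omega$, for an explicit operator $\cM$ with $0<c\leq\cM\leq C$. Iterated commutators give $p(\cM)\otimes\Omega$ for every polynomial $p$ with $p(0)=0$. As $\cM$ is bounded away from zero, we can take $p(\cM)\approx1$. This recovers the rotation at every depth (Appendix \ref{s:rot}).

\section{Discussion and future directions}

Before time $m^{1-o(1)}$, only the first level of the NTH affects the learned function. After time $m^{1+o(1)}$, the higher levels can produce any function, and neither the NTK nor the preactivations reveal it. A guarantee for long training that is based on the data set, the training loss and the constancy of the NTK therefore needs a further hypothesis, for example that the order is random.

Firstly, our results are asymptotic for a fixed training set, whereas \cite{HY} keeps track of $n$. We have not estimated the width needed for a given $g$, and the proof is likely to need a very large one.

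Secondly, we do not know whether the small inputs, or the condition $\sigma(0)=0$, can be dropped from Theorem \ref{t:universal}. For generic inputs we prove only that $\cH$ has infinite dimension.

Thirdly, the critical window in which $\eta N/m$ is constant remains to be described.

\appendix

\section{Initial Estimates}\label{s:initial}

We use the master theorem \cite[Theorem 2.10 and Box 1]{yang} in the following form. For finitely many monomials $v$ without $\mathsf P$, evaluated at $\theta_0$, the empirical joint law of the coordinates converges almost surely, with all moments, to the law of random variables $Z^v$. Entrywise operations act on the $Z^v$ in the obvious way. For $\W\in\{\W_\ell,\W_\ell^\top\}$,
\begin{equation}\label{e:master}
Z^{\W v}=\hat Z^{\W v}+\sigma_w^2\sum_{u:\ \W^\top u\text{ occurs in }v}Z^u\;\E\frac{\partial Z^v}{\partial\hat Z^{\W^\top u}} .
\end{equation}
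The $\hat Z$ are jointly centered Gaussian, with $\E\hat Z^{\W u}\hat Z^{\W v}=\sigma_w^2\E Z^uZ^v$. The families belonging to different $\W$ are independent of each other and of the Gaussian leaves. A node $\mathsf P$ only produces a scalar factor. Hence every scalar $s$ has an almost sure limit $\bar s$, and $Z^v$ is defined for every expression.

\begin{lemma}\label{l:initial}
Let $v$ be an expression and $s$ a scalar, evaluated at $\theta_0$. For every $q<\infty$ and $i\leq m$, with suprema over all their inputs in $\bB$,
\[
\big\|\sup|v_i|\big\|_{L^q}\lesssim1,\qquad \big\|\sup|s-\E s|\big\|_{L^q}\lesssim\nu .
\]
Moreover $\E s\to\bar s$ uniformly, together with all derivatives in the inputs, and $\E s=0$ if $s$ is odd.
\end{lemma}

\begin{proof}
We first bound all moments of the coordinates of a monomial for fixed inputs, uniformly over $\bB$, by induction on the size. Only the node $\W_\ell v$ needs an argument, the node $\W_\ell^\top v$ being symmetric to it. Let $w$ be row $i$ of $W^{(\ell)}$, so that $(\W_\ell v)_i=\nu\,w\cdot v$.

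The Jacobian $G=\partial v/\partial w$ is a sum of terms $\nu Qe_iu^\top$ and $\nu u_iQ$, one for each occurrence of $\W_\ell u$ or $\W_\ell^\top u$ in $v$. Here $Q$ is a product of weight matrices, copies of $\mathsf P$, and diagonal matrices whose diagonals are bounded or are smaller monomials. The norms $\|\W_\ell\|$ have bounded moments. By H\"older's inequality for Schatten norms and the induction hypothesis, so has $\nu\|Q\|_{\rm F}$. Therefore $\nu\tr G$ and $\nu\|G\|_{\rm F}$ have bounded moments. The dimension-free Meyer inequality \cite[Section 1.5]{nualart},
\[
\|w\cdot v-\sigma_w^2\tr G\|_{L^q}\lesssim\big\|\,\|v\|_2\big\|_{L^q}+\big\|\,\|G\|_{\rm F}\big\|_{L^q},\qquad 1<q<\infty,
\]
completes the induction.

By the chain rule, $m\nabla_as$ is an expression, $m\nabla_{W^{(1)}}s$ is a sum of terms $ux^\top$, and $m^{3/2}\nabla_{W^{(\ell)}}s$ is a sum of terms $uv^\top$, where $u,v$ are expressions. So $m\|\nabla_\theta s\|_2^2$ is a scalar. The Gaussian Poincar\'e inequality in $L^q$ gives $\|s-\E s\|_{L^q}\lesssim\nu$.

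Derivatives of expressions in the inputs are expressions. The Sobolev embedding with large $q$ therefore gives the suprema. The moment bounds give $\E s\to\bar s$ pointwise, and Arzel\`a--Ascoli gives uniform convergence of all derivatives. The last claim follows from the symmetry of the law of $a$.
\end{proof}

The same proof applies when expressions may also contain an independent copy of the weights.

\section{A Priori Estimates}\label{s:prior}

In this section $\fK_X$ is positive definite. Fix $c\in(0,1/2]$ and $J\geq(C_0+2)/c$. Let $c_1$ be a constant, larger than the sizes of the monomials in $F$ and $K$, such that a derivative along $V_\beta$ increases size by at most $c_1$ and a symbol of weight $j$ by at most $c_1j$. Fix $p\geq c_1(J+3)$.

By Lemma \ref{l:initial} there is a sequence $1\leq\xi=m^{o(1)}$ such that the following holds at $\theta_0$ with high probability. All monomials of size at most $2p$ have sup norm at most $\xi$, the scalar ones lie within $\nu\xi$ of their means, and $\|\W_\ell\|\leq3\sigma_w$. We work on this event, which does not depend on the schedule.

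Call $\theta$ \emph{regular} if all monomials of size at most $p$ have sup norm at most $2\xi$, and
\[
\|\W_\ell\|\leq4\sigma_w,\qquad \|K_X-\fK_X\|\leq\lambda_{\min}(\fK_X)/2 .
\]
Taylor remainders involve \emph{two-point} monomials $v(\theta,\theta')$, in which each occurrence of a parameter is taken from one of the two points.

\begin{lemma}\label{l:size}
Let $\theta$ be regular and $\|\theta'-\theta\|_2\lesssim1$. A two-point monomial of size at most $p$ satisfies
\begin{equation}\label{e:lip}
\|v(\theta,\theta')-v(\theta,\theta)\|_2\leq m^{o(1)}\|\theta'-\theta\|_2,\qquad \|v(\theta,\theta')\|_\infty\leq m^{o(1)}.
\end{equation}
An extended two-point monomial of size at most $2p$ satisfies $\|v(\theta,\theta')\|_2\leq m^{1/2+o(1)}$.
\end{lemma}

\begin{proof}
The first bound in \eqref{e:lip} implies the second, and we prove them by induction on the size. Leaves, products and $\mathsf P$ are immediate, and each $\sigma^{(j)}$ is Lipschitz. For a weight matrix use $\|(\W_\ell'-\W_\ell)u\|_2\leq\|\theta'-\theta\|_2\|u\|_\infty$. Applied to the constant vectors $K\one$, \eqref{e:lip} gives
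\begin{equation}\label{e:Klip}
\|K_X(\theta')-K_X(\theta)\|\leq m^{-1/2+o(1)}\|\theta'-\theta\|_2 .
\end{equation}
So $K_X^{-1}$ is bounded at both points, and its entries can be factored out.

The last claim is the doubling argument of \cite[Appendix B]{HY}. For size at most $p$ it follows from \eqref{e:lip}. For larger size use induction. If the root is a matrix, it has bounded norm. If the root is a product, one factor has size at most $p$. We bound that factor in sup norm and the other in $\ell^2$.
\end{proof}

\begin{proposition}\label{p:expand}
Let $l\leq N$. Suppose that $|u_k|\lesssim1$ for $k<l$, and that
\begin{equation}\label{e:small}
|S_k^{(j)}|\lesssim m^{-cj}\qquad(k\leq l,\ j\leq J).
\end{equation}
Then, for large $m$, the points $\theta_0,\dots,\theta_l$ are regular and \eqref{e:lazy} holds for $k\leq l$. For every monomial $v$ of size at most $p$, and uniformly in $z\in\bB$,
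\begin{gather}
\|v(\theta_l)-(S_lv)(\theta_0)\|_\infty\leq m^{-1},\label{e:expand}\\
f(z,\theta_l)-f(z,\theta_0)=\nu^{-1}(S_l^{\rm odd}F_z)(\theta_0)+o(1).\label{e:output}
\end{gather}
\end{proposition}

\begin{proof}
We use induction on $l$, so $\theta_k$ is regular for $k<l$. Step $k$ has length $|u_k|K(x_{\beta_k},x_{\beta_k})^{1/2}\lesssim1$, and Lemma \ref{l:size} applies along it.

Let $\Phi=wv$ for a word $w$ of weight $j\leq J$. Expand $\Phi$ and each $F_\alpha$ along the step to order $J-j$. If $j<J$, multiply the expansion of $F_\alpha$ by $E_\alpha\Phi(\theta_k)$, sum over $\alpha$, and subtract from the expansion of $\Phi$. The remainders consist of extended two-point monomials of size at most $p+c_1(J+3)\leq2p$. Hence, in sup norm,
\begin{equation}\label{e:onestep}
\Phi(\theta_{k+1})=\sum_{i\leq J-j}(T_k^{(i)}\Phi)(\theta_k)+O\big(\nu^{J-j+1}m^{1/2+o(1)}\big).
\end{equation}
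Put $S_{k,l}=T_k\cdots T_{l-1}=S_k^{-1}S_l$. The inverse is a finite geometric series, so $S_{k,l}$ also satisfies \eqref{e:small}. Apply \eqref{e:onestep} to each word of $S_{k+1,l}$. Since $\nu\leq m^{-c}$,
\[
\|(S_{k+1,l}v)(\theta_{k+1})-(S_{k,l}v)(\theta_k)\|_\infty\leq m^{-c(J+1)+1/2+o(1)} .
\]
Summing over $k<l\leq m^{C_0}$ proves \eqref{e:expand}.

By \eqref{e:small} and the initial bounds, $\|v(\theta_l)-v(\theta_0)\|_\infty\leq m^{-c+o(1)}$. The same argument applies to $\W_\ell$ in operator norm. Indeed, by \eqref{e:V} a nonempty word maps $\W_\ell$ to a sum of terms $uv^\top/m$, whose norms are at most $\|u\|_\infty\|v\|_\infty$. This gives the regularity of $\theta_l$ and \eqref{e:lazy}.

Finally take $v=F_z$. A word of even weight $j\geq2$ maps $F_z$ to an odd extended scalar, which is $O(\nu\xi)$ at $\theta_0$. Its contribution to $f=\nu^{-1}F$ is $O(m^{-2c}\xi)$. This proves \eqref{e:output}.
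\end{proof}

We use \eqref{e:output} when $\nu^{-1}S_l^{\rm odd}$ is bounded. Then the scalars at $\theta_0$ may be replaced by their limits. Note that $\overline{(v\cdot E)F_z}=\cI[v](z)$ for $v\in\R^n$.

To estimate $S_k$ we remove its part of weight one. Put $r_k=f_k-y$, for any fixed $y\in\R^n$, and
\begin{equation}\label{e:gauge}
\Pi_k=e^{\nu r_k\cdot E}\,T_k\,e^{-\nu r_{k+1}\cdot E},\qquad\text{so that}\qquad S_k=e^{-\nu r_0\cdot E}\,\Pi_0\cdots\Pi_{k-1}\,e^{\nu r_k\cdot E}.
\end{equation}

\begin{lemma}\label{l:gauge}
Suppose $|r_k|\lesssim1$ and $|u_k|+|r_{k+1}-r_k|\lesssim\eta\lesssim1$. Then $\Pi_k^{(1)}=0$, and for $j\geq2$
\begin{equation}\label{e:Pi}
\nu^{-j}\,\Pi_k^{(j)}=\frac{j-1}{j!}\,\ad_{r_k\cdot E}^{\,j-1}\big((r_{k+1}-r_k)\cdot E\big)+O(\eta^2).
\end{equation}
In a product of at most $t/\eta$ such factors, the part of weight $j$ is $O(\nu^j(1+t)^{\lfloor j/2\rfloor})$.
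\end{lemma}

\begin{proof}
The terms of weight one cancel. By the formula for the derivative of the exponential, the part of $e^X(1+Y)e^{-X-Y}$ that is linear in $Y$ is
\[
\Big(e^{\ad_X}-\frac{e^{\ad_X}-1}{\ad_X}\Big)Y .
\]
This gives \eqref{e:Pi}. A term of weight $j$ in a product involves at most $\lfloor j/2\rfloor$ of the factors.
\end{proof}

The last estimate is a version of the perceptron boundedness theorem \cite{block}.

\begin{lemma}\label{l:bounded}
Let $\eta\max_\beta(\fK_X)_{\beta\beta}\leq1$ and $|b_k|\leq B'$. Let $U_0=0$ and $U_{k+1}=U_k-\eta((\fK_XU_k)_{\beta_k}-b_k)e_{\beta_k}$. Then $|U_k|$ is bounded by a constant that depends only on $\fK_X$ and $B'$.
\end{lemma}

\begin{proof}
Write $G=\fK_X$ and $\rho=GU$. For $I\subset\{1,\dots,n\}$ let
\[
\Psi_I(U)=U^\top GU-\rho_I^\top G_{II}^{-1}\rho_I .
\]
This is the minimum of $U^\top GU$ over the coordinates in $I$. It is convex and does not depend on those coordinates. Put $\Psi=\max_I(\Psi_I+t_{|I|})$, where the constants $0=t_0<t_1<\dots<t_n$ increase fast enough. We show that $\Psi(U_{k+1})\leq\Psi(U_k)$. Then $U_k^\top GU_k\leq\Psi(0)=t_n$.

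Let $I$ attain the maximum at $U_{k+1}$, let $\rho=GU_{k+1}$, and let $\beta=\beta_k$. It suffices to prove $\Psi_I(U_{k+1})\leq\Psi_I(U_k)$, which is clear if $\beta\in I$. Suppose $\beta\notin I$. Comparison with the empty set gives $|\rho_I|^2\leq Ct_{|I|}$. Comparison with $I\cup\{\beta\}$ shows that
\[
\tfrac12\partial_\beta\Psi_I(U_{k+1})=\rho_\beta-G_{\beta I}G_{II}^{-1}\rho_I
\]
has square at least $(t_{|I|+1}-t_{|I|})/C$, where $C$ depends only on $G$. If $t_{|I|+1}$ is large enough, this derivative therefore has the strict sign of
\[
\rho_\beta-b_k=(1-\eta G_{\beta\beta})\big((GU_k)_\beta-b_k\big).
\]
That is also the sign of $(U_k-U_{k+1})_\beta$, and convexity gives the claim.
\end{proof}

\section{Rotations from Commutators}\label{s:rot}

In this section $H\geq2$ and $d\geq3$. Put $\Xi_\ell=\W_\ell\cdots\W_2W^{(1)}$ and $b_\ell=\W_{\ell+1}^\top\cdots\W_H^\top a$. The linear network and its gradient are $F_x^\lin=\langle a,\Xi_Hx\rangle$ and $L_x=m\nabla_\theta F_x^\lin$. Define
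\[
M_H=I,\qquad M_\ell=\langle b_{\ell+1},b_{\ell+1}\rangle I+\W_{\ell+1}^\top M_{\ell+1}\W_{\ell+1}.
\]
By \eqref{e:V} for the linear network and induction on $\ell$, we have $L_xb_\ell=M_\ell\Xi_\ell x$, and $L_x(\Xi_\ell x')$ is symmetric in $x,x'$. Hence $[L_x,L_{x'}]=A_\Omega$ with $\Omega=xx'^\top-x'x^\top$, where
\begin{equation}\label{e:A}
A_\Omega a=0,\qquad A_\Omega W^{(1)}=M_1W^{(1)}\Omega,\qquad A_\Omega\W_\ell=\tfrac1m\,M_\ell\,\Xi_\ell\,\Omega\,\Xi_{\ell-1}^\top .
\end{equation}
By linearity $A_\Omega$ is defined for all $\Omega\in\mathfrak{so}(d)$. Let $\mathfrak a$ be the Lie algebra generated by these fields. Let $R_\Omega$ be the field with $R_\Omega W^{(1)}=W^{(1)}\Omega$ that fixes all other parameters.

Each $L_x$ is divergence free, because $F_x^\lin$ is linear in each layer. So $A_\Omega$ is divergence free. It preserves the Frobenius norm of each layer, because $\tr(\Xi_\ell^\top M_\ell\Xi_\ell\Omega)=0$. Thus $A_\Omega$ preserves the Gaussian law of $\theta_0$, as does $R_\Omega$. For $Y\in\mathfrak a$ or $Y=R_\Omega$, and every scalar $s$, it follows that
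\begin{equation}\label{e:invariant}
\E[Ys]=0 .
\end{equation}

Let $\bV$ be the space of expressions with the inner product $(u,v)=\overline{\langle u,v\rangle}=\E Z^uZ^v$, modulo null vectors. On $\bV$ scalars act as their limits, and $\W_\ell$ is bounded with adjoint $\W_\ell^\top$. By \eqref{e:invariant} each $Y$ as above is skew-symmetric. In particular it is well defined on $\bV$, since $(Yu,Yu)=-(u,Y^2u)$.

A \emph{linear vector} is a monomial $QW^{(1)}x$, where $Q$ is a product of matrices $\W_\ell,\W_\ell^\top$. Let $\bL\subset\bV$ be the span of the linear vectors. Independent Gaussian matrices are asymptotically free circular elements \cite{MS}, which gives the following model of $\bL$. Let $\mathbb F$ be the space of finite linear combinations of words in the letters $\ell,\bar\ell$, $2\leq\ell\leq H$, with the words orthonormal. Let $\mathsf c_\ell$ and $\mathsf c_{\bar\ell}$ add a letter on the left, and let $\varnothing$ be the empty word. Then $\bL=\mathbb F\otimes\R^d$, with
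\[
W^{(1)}x=\sigma_w\,\varnothing\otimes x,\qquad \W_\ell=\sigma_w(\mathsf c_\ell+\mathsf c_{\bar\ell}^*),\qquad \W_\ell^\top=\sigma_w(\mathsf c_{\bar\ell}+\mathsf c_\ell^*).
\]
For a polynomial $Q$ in these matrices, $\varphi(Q)=(\varnothing,Q\varnothing)=\lim m^{-1}\tr Q$ is a trace.

\begin{proposition}\label{p:M}
There are a symmetric operator $\cM$ on $\mathbb F$ and constants $c_2,c_3>0$ such that $c_2\leq\cM\leq c_3$, and $A_\Omega=\cM\otimes\Omega$ on $\bL$ for all $\Omega$.
\end{proposition}

\begin{proof}
Replace the scalars in $M_\ell$ by their limits. Let $\tilde M_\ell$ be right multiplication by $M_\ell$, that is, $\tilde M_\ell Q\varnothing=QM_\ell\varnothing$. Since $\varphi$ is a trace, this operator is well defined and symmetric, and $(Q\varnothing,\tilde M_\ell Q\varnothing)=\varphi(QM_\ell Q^\top)$. So $\tilde M_\ell$ is bounded and nonnegative, and $\tilde M_1\geq\overline{\langle b_2,b_2\rangle}>0$. It commutes with all weight matrices.

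Let $\omega_\ell$ be the word $\ell\,(\ell-1)\cdots2$, with $\omega_1=\varnothing$. Then $\Xi_\ell x=\sigma_w^\ell\,\omega_\ell\otimes x$. Let $\iota_\ell$ be the isometry that appends $\omega_\ell$ on the right of a word. Define
\begin{equation}\label{e:M}
\cM=\sum_{\ell=1}^H\sigma_w^{2\ell-2}\,\iota_\ell\tilde M_\ell\iota_\ell^* .
\end{equation}
As $\iota_1$ is the identity, $\cM$ has the stated bounds.

For $\ell\geq2$, the operator $\iota_\ell$ commutes with all weight matrices and their transposes except $\W_\ell^\top$. The exception arises only on the empty word: $[\W_\ell^\top,\iota_\ell]w=\sigma_w(\varnothing,w)\omega_{\ell-1}$. Taking adjoints, $[\iota_\ell^*,\W_\ell]w=\sigma_w(\omega_{\ell-1},w)\varnothing$, and $\iota_k^*$ commutes with $\W_\ell$ for $k\neq\ell$. Since $M_\ell$ involves only layers above $\ell$, we have $\iota_\ell M_\ell\varnothing=M_\ell\omega_\ell$. Therefore
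\[
[\cM,\W_\ell]\,w=\sigma_w^{2\ell-1}(\omega_{\ell-1},w)\,M_\ell\omega_\ell .
\]
Comparing with \eqref{e:A}, the matrix $A_\Omega\W_\ell$ acts on $\bL$ as $[\cM,\W_\ell]\otimes\Omega$. Since $\Omega^\top=-\Omega$, its transpose acts as $[\cM,\W_\ell^\top]\otimes\Omega$. Also $\cM\varnothing=M_1\varnothing$, so $A_\Omega$ and $\cM\otimes\Omega$ agree on $W^{(1)}x$. By the Leibniz rule and induction on the length of $Q$, they agree on every $QW^{(1)}x$.
\end{proof}

\begin{proposition}\label{p:rot}
For every $\Omega\in\mathfrak{so}(d)$ there is a sequence $Y_i\in\mathfrak a$ such that, for every $k\geq0$ and $x\in\bB$, uniformly in $z\in\bB$,
\begin{equation}\label{e:rot}
\lim_{i\to\infty}\overline{(\ad_{Y_i}^kV_x)F_z}=(-\partial_t)^k\big|_{t=0}\ \overline{V_xF_{e^{t\Omega}z}}.
\end{equation}
The same holds with $F^\lin$ in place of $F$. If $\Omega$ is supported on three coordinates, the $Y_i$ involve only the three corresponding fields $L_{e_j}$.
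\end{proposition}

\begin{proof}
\emph{Step 1: linear vectors.} We have $[\cM^j\otimes\Omega',\cM\otimes\Omega'']=\cM^{j+1}\otimes[\Omega',\Omega'']$. In dimension at least three, commutators span the antisymmetric matrices. So $\mathfrak a$ contains an element acting on $\bL$ as $\cM^j\otimes\Omega$, for each $j\geq1$. Choose $Y_i$ acting as $(1-(1-\cM/c_3)^i)\otimes\Omega$. By Proposition \ref{p:M}, $Y_i\to1\otimes\Omega=R_\Omega$ in operator norm on $\bL$.

\emph{Step 2: structure of the fields.} Let $Y\in\mathfrak a$ or $Y=R_\Omega$. Then $Ya=0$, $YW^{(1)}$ is a sum of terms $s\,ux^\top$, and $Y\W_\ell$ is a sum of terms $s\,uu'^\top/m$, with $s$ a scalar and $u,u'$ linear vectors. Indeed, this holds for \eqref{e:A} and is preserved by brackets. So $Y(\W_\ell v)=\W_\ell Yv$ in $\bV$ whenever $v\perp\bL$. Since $Y$ is skew-symmetric and preserves $\bL$, it preserves $\bL^\perp$. Hence
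\begin{equation}\label{e:commute}
Y^k\W_\ell v=\W_\ell Y^kv\qquad(v\perp\bL).
\end{equation}
Call a monomial \emph{forward} if it is built from linear vectors by entrywise operations and untransposed matrices $\W_\ell$. Then $Y$ preserves the class of sums of scalars times forward monomials. In a forward monomial $v$, transposes act only on linear vectors. By \eqref{e:master}, the limits of the linear vectors and of all such $\W_\ell v$ are therefore jointly centered Gaussian. In particular this holds for all vectors $Y^kh^\ell(z)$, for all these $Y$ together.

\emph{Step 3: hidden layers.} We claim that
\[
\sigma(h^\ell(z))=\alpha_\ell\,\Xi_\ell z+v_\ell,\qquad v_\ell\perp\bL,\qquad\alpha_\ell=\prod_{j\leq\ell}\E\sigma'(Z^{h^j(z)}).
\]
For $u\in\bL$, Gaussian integration by parts gives $(\sigma(h^\ell),u)=\E\sigma'(Z^{h^\ell})\,(h^\ell,u)$. Moreover $h^{\ell+1}=\alpha_\ell\Xi_{\ell+1}z+\W_{\ell+1}v_\ell$, and the last term is orthogonal to $\bL$. The claim follows by induction. With \eqref{e:commute} it gives
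\begin{equation}\label{e:layer}
Y^kh^{\ell+1}=\alpha_\ell\,Y^k\Xi_{\ell+1}z+\W_{\ell+1}\big(Y^k\sigma(h^\ell)-\alpha_\ell\,Y^k\Xi_\ell z\big).
\end{equation}
Suppose that $Y_i^kh^\ell\to R_\Omega^kh^\ell$ in $\bV$ for all $k$, uniformly in $z$. This is true for $\ell=1$ by Step 1. The limit variables are jointly Gaussian, so they converge in every $L^q$. By the chain rule and H\"older's inequality, $Y_i^k\sigma(h^\ell)\to R_\Omega^k\sigma(h^\ell)$. Then \eqref{e:layer} gives the hypothesis for $\ell+1$. We conclude that, uniformly in $z$,
\begin{equation}\label{e:top}
Y_i^k\sigma(h^H(z))\to R_\Omega^k\sigma(h^H(z))\quad\text{in }\bV .
\end{equation}

\emph{Step 4: the output.} For every expression $v$ that does not contain $a$,
\begin{equation}\label{e:cont}
\big|\overline{V_x\langle a,v\rangle}\big|\leq C\,(v,v)^{1/2},
\end{equation}
with $C$ independent of $v$. To see this, let $\mathcal L=-\Delta+\sigma_a^{-2}a\cdot\nabla_a+\sigma_w^{-2}W\cdot\nabla_W$, where $W$ collects all the weight matrices. Gaussian integration by parts gives
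\[
\E\,V_x\langle a,v\rangle=\E\big[\nabla f(x,\cdot)\cdot\nabla(\nu a^\top v)\big]=\E\big[\mathcal Lf(x,\cdot)\;\nu a^\top v\big].
\]
Here $\E(\nu a^\top v)^2=\sigma_a^2\E\langle v,v\rangle$. The first-order terms of $\mathcal Lf$ are $\nu^{-1}$ times odd scalars. If $W'$ is an independent copy of $W$, then $\sigma_w^2\Delta f$ is the average over $W'$ of $\partial_t^2|_{t=0}f(x,(W+tW',a))$, which is also $\nu^{-1}$ times an odd scalar. So $\mathcal Lf$ is bounded in $L^2$ by Lemma \ref{l:initial}, and \eqref{e:cont} follows from Cauchy--Schwarz.

Expand $\ad_Y^kV_x$ into words. By \eqref{e:invariant}, a word that begins with $Y$ contributes zero. Hence
\[
\overline{(\ad_Y^kV_x)F_z}=(-1)^k\,\overline{V_xY^kF_z}=(-1)^k\,\overline{V_x\langle a,Y^k\sigma(h^H(z))\rangle}.
\]
By Step 2, $Y^k\sigma(h^H)=\sum_js_jw_j$ with scalars $s_j$ and monomials $w_j$ that do not contain $a$. Since $\overline{\langle a,w_j\rangle}=0$, the right side is unchanged when each $s_j$ is replaced by $\bar s_j$. So \eqref{e:cont} applies, and \eqref{e:top} lets us pass from $Y_i$ to $R_\Omega$. Finally $R_\Omega^kF_z=\partial_t^k|_{t=0}F_{e^{t\Omega}z}$, and derivatives in the inputs commute with the limit by Lemma \ref{l:initial}. For $F^\lin$, use $\Xi_Hz$ and Step 1 in place of \eqref{e:top}.
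\end{proof}

\section{Proof of Theorems \ref{t:short}, \ref{t:long} and \ref{t:universal}, and of the Corollaries}

By Lemma \ref{l:initial}, $f_0$ is bounded in probability. It therefore suffices to prove Theorems \ref{t:short} and \ref{t:long} on the event $|f_0|\leq B_0$, for each fixed $B_0$. We may also assume $\kappa\leq1/2$. Write $K_k=K_X(\theta_k)$. If $\theta_k$ is regular and $|u_k|\lesssim1$, then Lemma \ref{l:size} and \eqref{e:Klip} give
\begin{equation}\label{e:step}
f_{k+1}-f_k=u_kK_ke_{\beta_k}+o(u_k^2),\qquad K_{k+1}-K_k=o(|u_k|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:short}]
We show by induction that $|f_k|\leq C_*$, for a constant $C_*$ chosen below. Suppose this holds for $k\leq l$, and that $\theta_k$ is regular for $k<l$. By \eqref{e:step}, \eqref{e:gauge} and Lemma \ref{l:gauge}, for $k\leq l$,
\[
S_k^{(1)}=\nu(f_k-f_0)\cdot E,\qquad |S_k^{(j)}|\lesssim\nu^jm^{(1-\kappa)\lfloor j/2\rfloor}.
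\]
So Proposition \ref{p:expand} applies with $c=\kappa/2$, and $S_k^{\rm odd}=\nu(f_k-f_0)\cdot E+O(\nu m^{-\kappa})$. This gives regularity, laziness and \eqref{e:short} up to step $l$.

By \eqref{e:expand}, odd scalars of size at most $p$ remain of order $m^{-1/2+o(1)}$ up to step $l$. This applies to $V_\beta^{[2]}F_\alpha$ and $V_\beta K_X$. Taking one more term in Taylor's formula improves \eqref{e:step} to
\[
f_{k+1}-f_k=u_kK_ke_{\beta_k}+O(\eta m^{-1+o(1)}),\qquad K_{k+1}-K_k=O(\eta m^{-1+o(1)}).
\]
Put $U_k=\sum_{i<k}u_ie_{\beta_i}$. Multiply the first relation by $K_k^{-1}$ and sum by parts. Since $\eta N\leq m^{1-\kappa}$, we get $f_k=f_0+\fK_XU_k+o(1)$ for $k\leq l$.

Thus $U_k$ follows the recursion of Lemma \ref{l:bounded} with $B'=B+B_0+1$. For large $m$ this bounds $U_l$ and $f_l$, and then $f_{l+1}$ by \eqref{e:step}, by a constant that does not depend on $C_*$. Take $C_*$ larger than this constant and $B_0$.
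\end{proof}

\begin{proof}[Proof of Theorem \ref{t:long}]
\emph{Step 1: from $V$ to $E$.} Let $\mathcal O$ be the real span of the fields $\ad_{\sA_1}\cdots\ad_{\sA_j}E_\beta$, where $j\geq0$ and each $\sA_i$ has the form $[E_\alpha,E_{\alpha'}]$. In this step all scalars are extended. Let $\mathcal P$ consist of the sums of two kinds of terms: $sY$ with $s$ an even scalar and $Y\in\mathcal O$, and $sY$ with $s$ an odd scalar and $Y$ any iterated bracket of the $E_\alpha$.

We have $V_\beta=\sum_\alpha(K_X)_{\beta\alpha}E_\alpha\in\mathcal P$. The field $A=[V_\alpha,V_{\alpha'}]$ preserves parity, so $\ad_A$ maps terms of the second kind to sums of such terms. Moreover $A$ is a sum of terms $s_+\sA$ and $s_-E_\beta$, with $s_+$ even and $s_-$ odd. Every $Y\in\mathcal O$ reverses parity, and
\[
[s_+\sA,Y]=s_+[\sA,Y]-(Ys_+)\sA,\qquad[s_-E_\beta,Y]=s_-[E_\beta,Y]-(Ys_-)E_\beta .
\]
It follows that $\ad_A$ preserves $\mathcal P$. So all fields in \eqref{e:H} belong to $\mathcal P$.

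Odd scalars have limit zero. Hence $\psi(z)=\overline{(v\cdot E+\sY)F_z}$, where $v\in\R^n$ and $\sY\in\mathcal O$ has only terms with $j\geq1$. Brackets of the $E_\alpha$ annihilate every $F_\beta$, so $v_\beta=\psi(x_\beta)$ and
\begin{equation}\label{e:Y}
\overline{\sY F_z}=(\psi-\cI[\psi])(z).
\end{equation}
We regard $\sY$ as an element of the free algebra. It is a linear combination of terms $\ad_{\sA_1}\cdots\ad_{\sA_j}\sB$, with $\sB$ of the form $\pm[E_\beta,[E_\alpha,E_{\alpha'}]]$ and $0\leq j\leq q$ for some fixed $q$. Set
\[
\Lambda=m^{\kappa/2},\qquad\tau=\Lambda^{-1/(2q+3)} .
\]
Then $\Lambda^4\leq m$, and $\eta\leq\Lambda^{-2}$ by \eqref{e:long}. We will use Proposition \ref{p:expand} with $m^{-c}=\tau^{1/2}$ and $J\geq2q+3$.

\emph{Step 2: loops.} For a Lipschitz loop $\gamma:[0,1]\to\R^n$, write $\Gamma=\gamma\cdot E$ and
\[
\mathsf a(\gamma)=\tfrac12\oint[\Gamma,d\Gamma],\qquad\mathsf b(\gamma)=\tfrac13\oint[\Gamma,[\Gamma,d\Gamma]].
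\]
Let $\gamma_0$ be the boundary of the unit square spanned by $e_\alpha,e_{\alpha'}$. Then $\mathsf a(\gamma_0)=\pm[E_\alpha,E_{\alpha'}]$, according to the orientation. The loop $\gamma_0$ followed by its reflection $-\gamma_0$ has $(\mathsf a,\mathsf b)=(2\mathsf a(\gamma_0),0)$.

Translation does not change $\mathsf a$. Integration by parts and the Jacobi identity give
\[
\mathsf b(e_\beta+\gamma_0)=\mathsf b(\gamma_0)+[E_\beta,\mathsf a(\gamma_0)].
\]
So the loop that goes from $0$ to $e_\beta$, traverses $e_\beta+\gamma_0$, returns to $0$, and traverses $\gamma_0$ backwards has $(\mathsf a,\mathsf b)=(0,[E_\beta,\mathsf a(\gamma_0)])$.

Appending a retraced segment changes neither integral, and can be used to make $\int_0^1\gamma=0$. After rescaling we obtain finitely many loops, based at $0$, with mean zero and $\|\gamma\|_\infty\leq\delta/2$. Their pairs $(\mathsf a,\mathsf b)$ are positive multiples of all the pairs $(\pm\sA,0)$ and $(0,\sB)$.

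\emph{Step 3: a list of loops.} In the truncated algebra, $\ad_{\sA}=\tau^{-1}(e^{\tau\ad_\sA}-1)+O(\tau)$. Expanding the products gives
\[
\sY=\sum_it_i\,\mathsf g_i\sB_i\mathsf g_i^{-1}+O(\tau),\qquad0\leq t_i\lesssim\tau^{-q}.
\]
The number of terms is bounded, and each $\mathsf g_i$ is a product of at most $q$ factors $e^{\tau\sA}$. Since $\nu\leq\tau^{2q+3}$,
\begin{equation}\label{e:ideal}
\mathsf G:=\prod_i\mathsf g_i\,e^{\nu t_i\sB_i}\,\mathsf g_i^{-1}=1+\nu\sY+O(\nu\tau).
\end{equation}
Each factor $e^{\pm\tau\sA}$ or $e^{\nu t_i\sB_i}$ is a power of $\exp(\nu^2\mathsf a(\gamma)+\nu^3\mathsf b(\gamma))$ for a loop from Step 2, with a nonnegative real exponent $O(m\tau^{-q})$. Rounding the exponents down gives a list of $O(m\tau^{-q})$ loops.

\emph{Step 4: the ordering.} Round $i$ shows $x_1,\dots,x_n$ in turn, with labels $y+\delta\varsigma_i$ for some $\varsigma_i\in\{\pm1\}^n$. Each loop $\gamma$ in the list receives a \emph{cycle} of $n_*=2\lceil\Lambda/\eta\rceil$ rounds. The targets $\gamma_i$ of these rounds are the values $\gamma(j/n_*)$, $0\leq j<n_*$, minus their mean, which is $O(1/n_*)$. All cycles together take time $O(m\tau^{-q}\Lambda)=o(\eta N)$. We place them at the end. The earlier rounds form the \emph{idle phase}, in which $\gamma_i=0$. Throughout, $|\gamma_{i+1}-\gamma_i|\lesssim\eta/\Lambda$.

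Choose the signs successively so that $\zeta_i=\sum_{j<i}(\delta\varsigma_j-\gamma_j)$ satisfies $\|\zeta_i\|_\infty\leq\delta$. This is possible because $\|\gamma_i\|_\infty\leq\delta$. In the idle phase we let the signs alternate. The number of rounds is even and the targets sum to zero. So the final coordinates of $\zeta$ are even multiples of $\delta$, and hence vanish. The schedule is therefore an ordering, and it is deterministic.

Steps 5 and 6 form an induction on the step $k$. If $\theta_0,\dots,\theta_{k-1}$ are regular, they prove \eqref{e:small} up to step $k$, with constants that do not depend on $k$. Proposition \ref{p:expand} then shows that $\theta_k$ is regular.

\emph{Step 5: the outputs follow the loops.} Put $\tilde r_i=r_{ni}-\eta K_{ni}\zeta_i$. As long as $r$ is bounded, \eqref{e:step} gives $r_{n(i+1)}=r_{ni}-\eta K_{ni}(r_{ni}-\delta\varsigma_i)+O(\eta^2)$, and so
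\[
\tilde r_{i+1}=\tilde r_i-\eta K_{ni}(\tilde r_i-\gamma_i)+O(\eta^2).
\]
By regularity $\|1-\eta K_{ni}\|\leq1-c_4\eta$ for a constant $c_4>0$. Hence $r$ stays bounded. In the idle phase $|\tilde r_i|\lesssim e^{-c_4\eta i}+\eta$. During the cycles,
\[
|\tilde r_i-\gamma_i|\lesssim1/\Lambda,\qquad|\tilde r_{i+1}-\tilde r_i|\lesssim\eta/\Lambda .
\]

Let $\vartheta$ be a polynomial one-form. By summation by parts, the sums $\sum_k\vartheta(w_k)(w_{k+1}-w_k)$ for two bounded sequences $w,w'$ differ by $O(\|w-w'\|_\infty(1+{\rm Var}\,w+{\rm Var}\,w'))$, where Var is the total variation. Within one cycle, replacing $r_k$ by $\tilde r_{\lfloor k/n\rfloor}$ thus costs $O(\eta\Lambda)$. Replacing $\tilde r$ by the sampled loop costs $O(1/\Lambda)$. What remains is a Riemann sum for $\oint_\gamma\vartheta$. By Lemma \ref{l:gauge} and $\eta\Lambda\leq1/\Lambda$, the product of the $\Pi_k$ over one cycle is
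\begin{equation}\label{e:cycle}
1+\nu^2\big(\mathsf a(\gamma)+O(\Lambda^{-1})\big)+\nu^3\big(\mathsf b(\gamma)+O(\Lambda^{-1})\big)+\sum_{j\geq4}O\big(\nu^j\Lambda^{\lfloor j/2\rfloor}\big),
\end{equation}
where the terms are listed by weight.

\emph{Step 6: accumulation of errors.} Let $\mu=\nu^{-1}\tau^{q+3/2}\geq1$, and define
\[
\|S\|_*=\sum_{j\text{ even}}\tau^{-j/2}|S^{(j)}|+\mu\sum_{j\text{ odd}}\tau^{-j/2}|S^{(j)}| .
\]
This norm is submultiplicative, and $\|\tau\sA\|_*+\|\nu t_i\sB_i\|_*\lesssim1$. So the product of the ideal factors $\exp(\nu^2\mathsf a+\nu^3\mathsf b)$ over any run of consecutive cycles has norm $O(1)$. There are three sources of error.
\begin{itemize}
\item The element \eqref{e:cycle} differs from its ideal factor by $O(\nu^2/(\tau\Lambda)+(\nu^2\Lambda/\tau)^2)=O(\nu^2/(\tau\Lambda))$ in this norm. The sum over all cycles is $O(\tau^{-q-1}/\Lambda)=O(\tau^{q+2})$.
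\item In the idle phase, \eqref{e:Pi} gives $\|\Pi_k-1\|_*\lesssim\nu^2\tau^{-1}\eta(|r_k|+\eta)$. The sum is $O(\nu^2\tau^{-1}(1+\eta^2N))=O(\tau^{q+2})$, by \eqref{e:long}.
\item Rounding the exponents costs $O(\nu^2/\tau)=O(\tau^{q+2})$.
\end{itemize}
Expand the product in these errors. Between consecutive errors stands an ideal product of bounded norm. Hence
\[
\|\Pi_0\cdots\Pi_{N-1}-\mathsf G\|_*\lesssim\tau^{q+2}.
\]
In the same way all partial products have norm $O(1)$, an incomplete cycle being covered by Lemma \ref{l:gauge}. Also $\|\nu r_k\cdot E\|_*\lesssim\tau^{q+1}$. By \eqref{e:gauge} we get $|S_k^{(j)}|\lesssim\tau^{j/2}$, which is \eqref{e:small} and closes the induction.

In the norm $\|\cdot\|_*$, each part of odd weight carries a factor at least $\nu^{-1}\tau^{q+1}$. By \eqref{e:ideal}, the product $\Pi_0\cdots\Pi_{N-1}$ therefore has odd part $\nu\sY+O(\nu\tau)$ and even part $1+o(1)$. Since $r_N=O(1/\Lambda)$,
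\[
S_N^{\rm odd}=\nu\big((y-f_0)\cdot E+\sY+o(1)\big).
\]
The theorem follows from \eqref{e:output} and \eqref{e:Y}. If $\psi=0$ we take $\sY=0$, and there is only the idle phase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:universal}]
By Theorem \ref{t:long}, it suffices to show that for small $\lambda$ the matrix $\fK_X$ is positive definite and some $\psi\in\cH$ satisfies $|\psi-\cI[\psi]-g|\leq\varepsilon/2$ on $\cZ$.

\emph{Step 1: the kernel on the sphere.} For unit vectors with $x\cdot z=t$, the limiting correlation of $h^\ell(x)$ and $h^\ell(z)$ is $\varrho_\ell(t)$, where $\varrho_1(t)=t$ and $\varrho_{\ell+1}=\chi_\ell\circ\varrho_\ell$. The coefficients of the power series $\chi_\ell$ are the normalized squared Hermite coefficients of a dilation of $\sigma$ \cite{daniely}. They are nonnegative and sum to one. Infinitely many are positive, since $\sigma$ is not a polynomial. By the recursion for the NTK \cite{jacot}, $\fK(x,z)=\Theta(t)=\sum_k\Theta_kt^k$, and the coefficients $\Theta_k$ dominate a positive multiple of those of $\chi_H\circ\varrho_H$.

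We claim that $\Theta_k>0$ for infinitely many odd $k$. If $\sigma$ is odd, every $\chi_\ell$ is odd and the claim is clear. Otherwise $\sigma$ is neither odd nor even, since $\sigma'(0)\neq0$. Then every $\chi_\ell$ has terms of both parities, and so has $\varrho_H$ because $H\geq2$. Thus $\varrho_H^j$ has a term of odd degree at least $j-1$, for each $j\geq1$, and the claim follows.

\emph{Step 2: the limit $\lambda\to0$.} Put $G_\beta=F_\beta$ for the training inputs of unit length, and $G_\beta=F_{\lambda e_i}/(\lambda\sigma'(0)^H)$ for $x_\beta=\lambda e_i$. At $\lambda=0$ we define the latter to be $F_{e_i}^\lin$. Let $\tilde V_\beta=m\nabla_\theta G_\beta$.

Since $\sigma(0)=0$, the function $F_x$ vanishes at $x=0$, and its derivative there is $\sigma'(0)^HF^\lin$. By Lemma \ref{l:initial}, the limit of a word in the fields $V_x$ applied to $F_z$ is smooth in all the inputs, taken as separate variables. It vanishes when one of them is zero. Consequently, the limit of any word in the $\tilde V_\beta$, applied to $F_z$ or to $G_\alpha$, is continuous at $\lambda=0$, uniformly in $z\in\bB$.

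The Gram matrix $\tilde\fK=(\overline{\tilde V_\alpha G_\beta})$ is nonsingular at $\lambda=0$. Indeed, the component of the gradients along $a$ shows that a null vector gives a relation $\sum_\beta w_\beta\,\sigma(h^H(x_\beta))+\Xi_Hx=0$ in $\bV$, where $\beta$ runs over the unit inputs. The limits of $h^H(x_\beta)$ and $\Xi_Hx$ are jointly Gaussian. Projection onto the Wiener chaos of order $j$ gives
\[
\sum_{\alpha,\beta}w_\alpha w_\beta\,\varrho_H(x_\alpha\cdot x_\beta)^j=0
\]
for infinitely many $j\geq2$. For $\alpha\neq\beta$ we have $|x_\alpha\cdot x_\beta|<1$, so $|\varrho_H(x_\alpha\cdot x_\beta)|<1$. Letting $j\to\infty$ gives $w=0$, and then $x=0$.

Hence $\fK_X$ is positive definite for small $\lambda$. For $\psi(z)=\overline{YF_z}$ we have $\cI[\psi](z)=\sum_{\alpha,\beta}\overline{\tilde V_\alpha F_z}\,(\tilde\fK^{-1})_{\alpha\beta}\,\overline{YG_\beta}$. Therefore
\begin{equation}\label{e:interp}
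\sup_{\bB}|\cI[\psi]|\leq C_1\max_\beta|\overline{YG_\beta}|,
\end{equation}
with $C_1$ independent of $Y$ and of small $\lambda$.

\emph{Step 3: polynomials.} Work at $\lambda=0$. Let $v\in\bS$ and $\Omega=e_dv^\top-ve_d^\top$, so that $e_d\cdot e^{t\Omega}z=z_d\cos t+(v\cdot z)\sin t$. By orthogonal invariance, $\overline{V_{e_d}F_z^\lin}$ is a constant multiple of $z_d$. With $x=e_d$, the function of $t$ that is differentiated in \eqref{e:rot} is therefore
\begin{itemize}
\item $\Theta((v\cdot z)\sin t)$ for $F_z$ with $z\in\bS$;
\item $\Theta(\cos t)$ for $F_{e_d}$;
\item a linear combination of $\cos t$ and $\sin t$ for $F_{e_i}^\lin$.
\end{itemize}
Take $k\geq3$ odd with $\Theta_k>0$, and expand in powers of $\sin t$. The coefficient of $(\sin t)^k$ is a fixed linear combination of derivatives at $t=0$. It equals $\Theta_k(v\cdot z)^k$ in the first case, and zero in the other two. The powers $(v\cdot z)^k$ span the homogeneous polynomials of degree $k$ on $e_d^\perp$.

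Let $\varepsilon'=\varepsilon/(6+6C_1)$. Extend $g$ to an odd function on $\cZ\cup(-\cZ)$. By the Weierstrass theorem, some odd polynomial $P$ satisfies $|P-g|\leq\varepsilon'$ on $\cZ$. Multiplying its terms by powers of $|z|^2$, we may assume that $P$ is homogeneous, of a degree $k$ as above. Proposition \ref{p:rot} now gives a linear combination $Y$ of fields $\ad_{Y'}^jV_{e_d}$, $Y'\in\mathfrak a$, such that
\begin{equation}\label{e:poly}
\sup_{z\in\bS}|\overline{YF_z}-P(z)|\leq\varepsilon',\qquad|\overline{YF_{e_d}}|\leq\varepsilon',\qquad\max_i|\overline{YF_{e_i}^\lin}|\leq\varepsilon'.
\end{equation}
For $Y'\in\mathfrak a$, the operator $\ad_{Y'}$ is a polynomial in the operators $\ad_{[L_{e_i},L_{e_j}]}$. Replace each $L_{e_i}$ in $Y$ by the corresponding $\tilde V_\beta$ with $\lambda>0$. Then $\psi(z)=\overline{YF_z}$ belongs to $\cH$. By Step 2, for all small $\lambda$ we have $|\psi-g|\leq3\varepsilon'$ on $\cZ$. Since $g$ vanishes at $x_1,\dots,x_{n_0}$, also $|\overline{YG_\beta}|\leq3\varepsilon'$ for every $\beta$. Now \eqref{e:interp} gives $|\psi-\cI[\psi]-g|\leq\varepsilon/2$.
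\end{proof}

\begin{proof}[Proof of Corollary \ref{c:target}]
By Lemma \ref{l:initial}, the $C^1(\bB)$ norm of $f(\cdot,\theta_0)$ is bounded in probability. So is $f(\lambda e_i,\theta_0)/\lambda$, uniformly in $\lambda$. The auxiliary mean labels vanish, so the formula for $\cI$ in terms of $\tilde\fK$ bounds the $C^1$ norm of $\fker$ in probability, uniformly in $m$ and small $\lambda$.

Hence, with probability at least $1-\varepsilon/2$, the function $f_*-\fker$ lies in a fixed compact subset of $C(\cZ)$ whose elements vanish at $x_1,\dots,x_{n_0}$. Apply Theorem \ref{t:universal}, with accuracy $\varepsilon/2$, to each element of a finite $\varepsilon/2$-net of this set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:generic}]
For pairwise non-parallel inputs, the functions $w\mapsto\sigma(w\cdot x_\beta)$ are linearly independent. Indeed, suitable directional derivatives remove all but one of them, and $\sigma$ is not a polynomial. So the Gaussian vector $(Z^{h^2(x_\beta)})_\beta$ is nondegenerate. Nondegeneracy passes from each layer to the next, because $\sigma$ is not constant. Hence $\fK_X$ is positive definite.

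Fix $j$. Apply \eqref{e:poly} with $v=e_1$ to $j$ different powers of $z_1$. This uses only the four inputs $(x_1,\dots,x_4)=(\lambda e_1,\lambda e_2,\lambda e_d,e_d)$. For small $\lambda$ we obtain linear combinations $Y_1,\dots,Y_j$ of the brackets \eqref{e:H} in $V_1,\dots,V_4$, and points $z^1,\dots,z^j$, with
\[
\det\big(\overline{Y_iF_{z^{i'}}}\big)_{i,i'\leq j}\neq0 .
\]
Keep the coefficients of the $Y_i$ fixed, and regard this determinant as a continuous function of $(x_1,\dots,x_4,z^1,\dots,z^j)$. Let $\mathcal U$ be the set on which $x_1,\dots,x_4,z^i$ are linearly independent for each $i$. It is open and dense, and it is connected because its complement is algebraic of codimension $d-4\geq2$.

By induction using \eqref{e:master} and Gaussian integration by parts, each entry is a polynomial in the inner products of its five inputs and in expectations of products of factors $\sigma^{(k)}(Z^{h^\ell(x)})$, with $x$ among these inputs. On $\mathcal U$ the covariance matrices of these preactivations are nonsingular in every layer. Gaussian expectations of polynomially bounded functions are analytic in a nonsingular covariance. So the determinant is analytic on $\mathcal U$ and not identically zero, and hence nonzero almost everywhere.

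By Fubini's theorem, $\dim\cH\geq j$ for almost every training set, and $j$ was arbitrary. In particular some $\psi\in\cH$ has $\psi\neq\cI[\psi]$. The points $z^i$ can be taken in $\bB$, so the two functions differ on $\bB$. The last claim follows from Theorem \ref{t:long}.
\end{proof}

\end{document}
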